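\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\dcx}{d_{cx}}

\begin{document}

\title{Sharp central limit theorems for projections of product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ have $n$ i.i.d.\ components with $2m$ finite moments, where $m\ge3$ is
the first order at which their moments differ from the standard Gaussian ones.
We show that for all $k\le n$, the expected squared $W_2$ distance from a
uniformly random rank $k$ projection of $X$ to the Gaussian has exact order
$k^m/n^{m-1}$, plus $k^{m/2}/n^{m-2}$ if $m$ is even. No smoothness is assumed.
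Typical projections are asymptotically Gaussian in this distance if and only if
$k=o(n^{1-1/m})$; for the discrete cube the threshold is $n^{3/4}$. If the
components also satisfy Doeblin's condition, we bound the total variation and
Wasserstein errors of every projection in terms of the entries $P_{rs}$ of the
projection matrix. In that case, for even $m$, the squared $W_2$ distance is
comparable to $\sum_{r,s}P_{rs}^m$. All constants depend only on the law of one
component.
\end{abstract}
\maketitle

\section{Introduction}
Let $X=(X_1,\ldots,X_n)$ have i.i.d.\ components with mean zero and variance
one. By the Berry--Esseen theorem, $\inprod{\theta}{X}$ is nearly Gaussian when
the unit vector $\theta$ is spread over many coordinates. This paper concerns
how many such projections can be jointly Gaussian, and with what error. Let
$\Theta$ be a $k\times n$ matrix with orthonormal rows
$\theta_1,\ldots,\theta_k$, and write
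$$S_n=\Theta X,\qquad P=\Theta^T\Theta .$$
Let $Z$ be a standard Gaussian vector in $\R^k$. E.~Meckes
\cite[Theorem 1]{Me07} proved that for $g\in C_c^2(\R^k)$,
\begin{equation}\begin{split}\label{meckes}
\big|\E g(S_n)-\E g(Z)\big|&\le\frac{\sqrt k}{2}\||\nabla g|\|_\infty
\sqrt{\E X_1^4-1}\sum_{i}\|\theta_i\|_4^2\\
&\qquad+\frac43k^2|g|_2\,\E|X_1|^3\sum_{i}\|\theta_i\|_3^3,
\end{split}\end{equation}
where $|g|_2=\max_{i,j}\|\partial_i\partial_jg\|_\infty$. She deduced that
typical projections are nearly Gaussian for $k=o(n^{1/6})$.

Write $d_2(S_n,Z)$ for the supremum of the left side of \eqref{meckes} over
those $g$ with $\||\nabla g|\|_\infty\le1$ and $|g|_2\le1$. Let $W_1$ and $W_2$
be the Euclidean Wasserstein distances, so that $d_2\le W_1\le W_2$. Let $\dtv$
be the total variation distance, and $\dcx$ its restriction to convex sets.
Following work of Zhai \cite{Zhai} and Bonis \cite{Bo20}, the fourth moment
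bounds of Fang, Su, Wang and Wang \cite{FSWW} for $W_2$ and of Zhilova
\cite{Zh} for $\dcx$ give
\begin{equation}\label{known}
W_2(S_n,Z)+\dcx(S_n,Z)\le C\Big(\E X_1^4\sum_rP_{rr}^2\Big)^{1/2}.
\end{equation}
Since $\sum_rP_{rr}^2\ge k^2/n$, this bound can tend to zero only if
$k=o(\sqrt n)$, whatever $\Theta$ is. The entropy bound of Bubeck and Ganguly
\cite{BG}, for laws with a spectral gap, stops at the same point.

The results below pass this barrier by using cancellation between different
columns of $\Theta$. Fix integers $3\le m<q$, let $G$ be a standard Gaussian
variable, and assume that
\begin{equation}\label{mom}
\E|X_1|^q<\infty,\qquad \E X_1^j=\E G^j\quad(1\le j<m).
\end{equation}
The setting of \eqref{meckes} is $m=3$, $q=4$. We say that $X_1$ satisfies
\emph{Doeblin's condition} if its law dominates a positive multiple of Lebesgue
measure on some interval. Put
$$\Delta^2=\sum_{r,s=1}^n\big(P_{rs}^m+P_{rs}^{m+1}\big)+\sum_{r=1}^nP_{rr}^m,
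\qquad R=\sum_{r=1}^nP_{rr}^{q/2}.$$
Each sum $\sum_{r,s}P_{rs}^j$ is nonnegative, being the squared norm of a
tensor.

\begin{thm}\label{fixed}
Let $X_1,\ldots,X_n$ be i.i.d., satisfying \eqref{mom} and Doeblin's condition.
There is a constant $C$, depending only on $q$ and the law of $X_1$, such that
for all $k\le n$ and every $\Theta$,
$$\dtv(S_n,Z)+W_1(S_n,Z)\le C(\Delta+R),\qquad W_2(S_n,Z)^2\le C(\Delta^2+R).$$
In particular, if $q=2m$, all three distances are at most $C\Delta$.
\end{thm}

To compare this with the earlier bounds, note that $\sum_sP_{rs}^2=P_{rr}$ and
$2|P_{rs}|\le P_{rr}+P_{ss}\le2$. Hence
$$\max\Big\{\frac{\Delta^2}{3},R\Big\}\le\sum_rP_{rr}^2
\le\Big(\sum_i\|\theta_i\|_4^2\Big)^2 .$$
So, under Doeblin's condition and up to the constant, Theorem \ref{fixed} is
never weaker than \eqref{meckes} or \eqref{known}. It is often much stronger.
As in \cite{Me07}, let the $\theta_i$ point to corners of the cube; specifically,
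take $k$ distinct rows at random from a normalized Hadamard matrix. For
$r\ne s$, $nP_{rs}$ is a sum of $k$ signs drawn without replacement from a
balanced population, so $\E|P_{rs}|^m\le C(\sqrt k/n)^m$ by \cite{Ho}. Thus
$\E\Delta^2\le C(k^m/n^{m-1}+k^{m/2}/n^{m-2})$. With $q=2m$, most choices of
rows therefore give a nearly Gaussian vector for $k=o(n^{1-1/m})$, which is
$o(n^{2/3})$ already for $m=3$.

Some smoothness is needed in Theorem \ref{fixed}. If the $X_r$ are random signs,
$m=4$, $q=8$, $k=1$ and $\theta_1=n^{-1/2}(1,\ldots,1)$, then $\Delta+R=O(1/n)$,
while $W_1(S_n,Z)\ge c/\sqrt n$ because $S_n$ lies on a lattice. For typical
projections, however, the assumption can be dropped. When a matrix is random,
it is independent of $X$, and distances are taken between conditional laws
given the matrix. Set
$$\delta^2=\frac{k^m}{n^{m-1}}+\mathbf 1_{\{m\text{ even}\}}
\frac{k^{m/2}}{n^{m-2}},\qquad \omega=n\Big(\frac kn\Big)^{q/2}.$$

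\begin{thm}\label{typical}
Let $X_1,\ldots,X_n$ be i.i.d., satisfying \eqref{mom}, and let $\Theta$ be
uniformly distributed. There is a constant $C$, depending only on $q$ and
$\E|X_1|^q$, such that for all $k\le n$,
$$\E\big[\dcx(S_n,Z)+W_1(S_n,Z)\big]\le C(\delta+\omega),\qquad
\E W_2(S_n,Z)^2\le C(\delta^2+\omega).$$
\end{thm}

Under exactly the hypotheses of \eqref{meckes}, the first bound is $Ck^2/n$. In
the same situation \eqref{meckes} gives $k^3/\sqrt n$ and \eqref{known} gives
$k/\sqrt n$. For $k=1$ this is the rate $1/n$ found by Klartag and Sodin
\cite{KS}; Ayvazyan and Ulyanov \cite{AU} extended their result in another
direction, to vector summands with scalar weights. For typical projections of
general random vectors, see \cite{Me12,Re}. The third moment tensor, whose
squared norm here is a multiple of $\sum_{r,s}P_{rs}^3$, appears in the fixed
dimensional asymptotics of Bonis \cite{Bo24}.

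With $2m$ moments, the $W_2$ bounds and the range of $k$ are optimal in the
following sense, for each individual law.

\begin{thm}\label{sharp}
Let $X_1,\ldots,X_n$ be i.i.d., satisfying \eqref{mom} with $q=2m$, and suppose
that $\E X_1^m\neq\E G^m$. The following hold with constants $c,C>0$ depending
only on the law of $X_1$.
\begin{enumerate}
\item If $m$ is even, then for every $\Theta$,
$$W_2(S_n,Z)^2\ge c\sum_{r,s}P_{rs}^m\ge \frac c2\,\delta^2 .$$
If Doeblin's condition also holds, then $W_2(S_n,Z)^2\le C\sum_{r,s}P_{rs}^m$.
\item If $\Theta$ is uniformly distributed, then for all $k\le n$,
$$c\,\delta^2\le\E W_2(S_n,Z)^2\le C\delta^2.$$
\item Let $\Theta$ be uniformly distributed, $k=k(n)$, and $n\to\infty$. Each of
$d_2(S_n,Z)$, $W_1(S_n,Z)$ and $W_2(S_n,Z)$ tends to zero in probability if and
only if $k=o(n^{1-1/m})$.
\end{enumerate}
\end{thm}

For example, the uniform measure on $\{-1,1\}^n$ has $m=4$. Its typical rank $k$
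projections have mean squared $W_2$ error of order $k^2/n^2+k^4/n^3$, and no
projection does better by more than a constant factor. The threshold is
$n^{3/4}$. For a law with six moments and $\E X_1^3\ne0$, it is $n^{2/3}$.

\section{Proofs}

Throughout, $c$ and $C$ may change from line to line and have the dependence
allowed in the statement being proved. The columns of $\Theta$ are
$v_1,\ldots,v_n$, so that
$$S_n=\sum_rX_rv_r,\qquad P_{rs}=\inprod{v_r}{v_s},\qquad \sum_rv_rv_r^T=I.$$
The $G_r$ are independent copies of $G$, the $Z_l$ are independent copies of
$Z$, and $\kappa_j$ is the $j$th cumulant of $X_1$. By \eqref{mom}, $\kappa_2=1$
and $\kappa_j=0$ for all other $j<m$. Tensors carry the Hilbert--Schmidt norm
$\|\cdot\|$.

Our test functions come from a version of Ilmanen's insertion lemma (see
\cite{Be}). The convex envelope argument is as in \cite{KK}.

\begin{lem}\label{insert}
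Let $\phi:\R^k\to[-\infty,\infty)$ and $\psi:\R^k\to(-\infty,\infty]$ each be
finite somewhere, with $\phi(x)-\psi(y)\le|x-y|^2$ for all $x,y$. Then there is
a function $g$ with $4$-Lipschitz gradient such that
$$\phi(x)-2|z-x|^2\le g(z)\le\psi(y)+2|z-y|^2\qquad\text{for all }x,y,z.$$
In particular, $\phi\le g\le\psi$.
\end{lem}

\begin{proof}
Let $F(z)=2|z|^2+\inf_y(\psi(y)+2|z-y|^2)$. Since
$|x-y|^2\le2|z-x|^2+2|z-y|^2$, the function $F$ lies above each of the affine
functions $z\mapsto\phi(x)-2|z-x|^2+2|z|^2$. Hence so does its convex envelope
$F^c$, and $g=F^c-2|\cdot|^2$ satisfies the stated inequalities. As
$F-4|\cdot|^2$ is concave,
$$F(z+h)+F(z-h)\le2F(z)+8|h|^2 .$$
Averaging over representations of $z$ as a convex combination shows that $F^c$
satisfies this inequality too. Together with the convexity of $F^c$, this gives
$|g(z+h)+g(z-h)-2g(z)|\le4|h|^2$, so $\nabla g$ is $4$-Lipschitz.
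\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp} from Theorems \ref{fixed} and
\ref{typical}]
Let $\Lambda=\sum_{r,s}P_{rs}^m$, and note that now $R=\sum_rP_{rr}^m$. Let $H_j$
be the monic Hermite polynomials, so that $\E H_j(X_1)=0$ for $1\le j<m$ and
$\E H_m(X_1)=\kappa_m\ne0$. Omitting zero columns, put $u_r=v_r/|v_r|$ and
$$Q(y)=\sum_r|v_r|^mH_m(\inprod{u_r}{y}).$$
The orthogonality relations for Hermite polynomials give
$$\E Q(Z)=0,\qquad \E Q(Z)^2=m!\,\Lambda,\qquad
\E|\nabla Q(Z)|^2=m\cdot m!\,\Lambda .$$
By the addition formula,
$$Q(\Theta x)=\sum_{|\alpha|=m}c_\alpha\prod_sH_{\alpha_s}(x_s),\qquad
c_\alpha=\frac{m!}{\alpha!}\sum_r\prod_sP_{rs}^{\alpha_s},$$
and $\sum_\alpha\alpha!\,c_\alpha^2=m!\,\Lambda$. At $x=X$, only the terms with
some $\alpha_s=m$ have nonzero mean. After these are centered, terms whose
multi-indices have different supports are uncorrelated. Each support carries at
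most $2^m$ multi-indices, and each product has second moment at most $C$.
Therefore
$$\E Q(S_n)=\kappa_m\Lambda,\qquad \operatorname{Var}Q(S_n)\le C\Lambda .$$

For $y,z\in\R^k$ let $M_r=1+|\inprod{u_r}{y}|+|\inprod{u_r}{z}|$. The first
order Taylor remainder of the $r$th term of $Q$ is at most
$C(|v_r|M_r)^{m-2}\inprod{v_r}{y-z}^2$. If $|v_r|M_r\le\lambda$, this is at most
$C\lambda^{m-2}\inprod{v_r}{y-z}^2$. Otherwise it is at most
$C(|v_r|M_r)^m\le C\lambda^{-m}(|v_r|M_r)^{2m}$. Taking $\lambda$ large, we get
for every $\epsilon>0$
\begin{equation}\label{taylor}
|Q(y)-Q(z)|\le|\nabla Q(z)|\,|y-z|+C_\epsilon|y-z|^2
+\epsilon\sum_rP_{rr}^mM_r^{2m}.
\end{equation}
If $(y,z)$ is any coupling of $S_n$ and $Z$, then $\E M_r^{2m}\le C$ by
Rosenthal's inequality. The optimal coupling gives
$|\kappa_m|\Lambda\le C\sqrt\Lambda\,W_2+C_\epsilon W_2^2+C\epsilon R$, and hence
\begin{equation}\label{lower}
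\Lambda\le CW_2(S_n,Z)^2+R/2 .
\end{equation}

Since $\sum_rP_{rr}=k$, Jensen's inequality gives $R\ge k^m/n^{m-1}$. If $m$ is
even, then $\Lambda\ge R$ and $\Delta^2\le3\Lambda$. Moreover
$\Lambda\ge k^{m/2}/n^{m-2}$, by Jensen's inequality and $\sum_{r,s}P_{rs}^2=k$.
Part (1) now follows from \eqref{lower} and Theorem \ref{fixed}.

The upper bound in (2) is Theorem \ref{typical}, since $\omega\le\delta^2$. For
even $m$ the lower bound follows from (1). For odd $m$, multiply the columns of
$\Theta$ by independent random signs $\varepsilon_r$. This preserves the law of
$\Theta$ and the value of $R$, and turns $\Lambda$ into
$\sum_{r,s}\varepsilon_r\varepsilon_sP_{rs}^m$. With respect to the signs, this
sum has mean $R$ and variance at most $2\sum_{r,s}P_{rs}^{2m}\le2R^2$. Thus
$\E\Lambda=\E R$, and \eqref{lower} completes (2). The Paley--Zygmund inequality
also gives
\begin{equation}\label{PZ}
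\P[\Lambda\ge R/2]\ge1/12,
\end{equation}
which is trivially true for even $m$ as well.

In (3), sufficiency follows from (2). For necessity, suppose that
$d_2(S_n,Z)\le\eta^3/4$ for some $\Theta$ and some $\eta\le1$. Let $A$ be compact,
with closed $\eta$-neighborhood $A^\eta$. Lemma \ref{insert}, applied to
$\eta^2\mathbf 1_A$ and $\eta^2\mathbf 1_{A^\eta}$, gives after scaling a function
$g$ with $\mathbf 1_A\le g\le\mathbf 1_{A^\eta}$ and $(4/\eta^2)$-Lipschitz
gradient. Since $0\le g\le1$, also $|\nabla g|\le\sqrt8/\eta\le4/\eta^2$.
Mollifying $g$ shows that $\P[S_n\in A]\le\P[Z\in A^\eta]+\eta$. By Strassen's
theorem \cite{St}, there is a coupling with $\P[|S_n-Z|>\eta]\le\eta$. Use
\eqref{taylor} on $\{|S_n-Z|\le\eta\}$ and the Cauchy--Schwarz inequality on the
complement:
$$|\kappa_m|\Lambda\le C\eta\sqrt\Lambda+C_\epsilon\eta^2+C\epsilon R
+C\sqrt\eta\,\big(\sqrt\Lambda+\Lambda\big).$$
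For a suitable fixed $\epsilon$ and all small $\eta$, this gives
$\Lambda\le C\eta+R/4$. Now suppose that $d_2(S_n,Z)\to0$ in probability. By
\eqref{PZ}, for every small $\eta$ and all large $n$, some $\Theta$ satisfies
both this inequality and $\Lambda\ge R/2$. Then $k^m/n^{m-1}\le R\le C\eta$, as
required.
\end{proof}

\medskip

Theorems \ref{fixed} and \ref{typical} both rest on the next comparison theorem.
Call a square integrable random vector $\rho$ a \emph{score} for $U$ if
$\E\nabla F(U)=\E[\rho F(U)]$ for all smooth $F$ such that $F$ and $\nabla F$
grow at most linearly. Then $\E[\rho|U]$ is also a score, with no larger second
moment matrix. That matrix is the Fisher information matrix $J(U)$. For a smooth
positive density $f$ it equals $\int\nabla f\,\nabla f^T/f$.

\begin{thm}\label{swap}
Let $(v_r)_{r\in A}$ be any finite family in $\R^k$, let the $X_r$ be i.i.d.\
satisfying \eqref{mom}, and put
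$$Y=\sum_{r\in A}X_rv_r,\qquad Y'=\sum_{r\in A}G_rv_r,\qquad
K_j=\sum_{r\in A}v_r^{\otimes j}.$$
Let $U=U_0+\cdots+U_q$, where the $U_i$ are square integrable and independent of
each other and of $(Y,Y')$, and $U_1,\ldots,U_q$ have scores. With
$B_i=(I+J(U_i))^{1/2}$, set
$$D=\sum_{j=m}^{q-1}\big\|(B_1\otimes\cdots\otimes B_j)K_j\big\|,\qquad
T=\sum_{r\in A}\prod_{i=1}^q|B_iv_r| .$$
Then, with $C$ depending only on $q$ and $\E|X_1|^q$,
$$(\dtv+W_1)(Y+U,Y'+U)\le C(D+T),\qquad W_2(Y+U,Y'+U)^2\le C(D^2+T).$$
\end{thm}

The idea of bounding $W_2^2$ through test functions with bounded Hessian is due
to Rio \cite{Rio} on the line, and to Bo{\l}botowski and Bouchitt\'e \cite{BB} in
$\R^k$. The additional point here is that the test function can be chosen with a
gradient of size $W_2$. This is why $D^2$ appears rather than $D$.

\begin{proof}
Let $g$ be smooth, with bounded derivatives of all orders at least two. Put
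$h(x)=\E g(x+U)$ and $Y_t=tY+\sqrt{1-t^2}\,Y'$, taking $Y'$ independent of $Y$.
Gaussian integration by parts gives
$$\frac{d}{dt}\E h(Y_t)=\sum_{r\in A}
\Big(\E X_r\partial_{v_r}h(Y_t)-t\,\E\partial_{v_r}^2h(Y_t)\Big).$$
We use the cumulant expansion (see Barbour \cite{Ba})
$$\Big|\E X_1F(X_1)-\sum_{j=1}^{q-1}\frac{\kappa_j}{(j-1)!}
\E F^{(j-1)}(X_1)\Big|\le C\|F^{(q-1)}\|_\infty .$$
Indeed, the left side vanishes for polynomials of degree at most $q-2$, by the
recursion between moments and cumulants, and one subtracts from $F$ its Taylor
polynomial at $0$. Applying the expansion in each $X_r$ yields
\begin{equation}\label{deriv}
\Big|\frac{d}{dt}\E h(Y_t)\Big|\le C\sum_{j=m}^{q-1}
\big|\E\inprod{K_j}{\nabla^jh(Y_t)}\big|
+C\sum_{r\in A}\|\partial_{v_r}^qh\|_\infty .
\end{equation}

Let $\rho_i$ be the score of $U_i$ which is a function of $U_i$. Integrating by
parts in $U_1,\ldots,U_{j-l}$ in turn gives, for $3\le j\le q$,
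$$\nabla^jh(x)=\E\big[\rho_1\otimes\cdots\otimes\rho_{j-l}\otimes
\nabla^lg(x+U)\big].$$
Here $l=1$ or $2$, and $l=0$ is allowed if $g$ is bounded. Since the $\rho_i$ are
independent,
$$\|\partial_v^qh\|_\infty\le\sup_x\|\nabla^lg(x)\|_{op}\prod_{i=1}^q|B_iv| .$$
For $l\le1$, the contraction of $K_j$ with $\rho_1\otimes\cdots\otimes\rho_{j-l}$
has second moment
$$\inprod{K_j}{\big(J(U_1)\otimes\cdots\otimes J(U_{j-l})\otimes
I^{\otimes l}\big)K_j}\le\|(B_1\otimes\cdots\otimes B_j)K_j\|^2 .$$
Use these bounds and the Cauchy--Schwarz inequality in \eqref{deriv}, and
integrate. For $t_0\in[0,1]$, $l\le1$ and $l'\le2$ we obtain
\begin{equation}\begin{split}\label{key}
\big|\E g(Y_{t_0}+U)-\E g(Y_0+U)\big|
&\le CD\sup_t\|\nabla^lg(Y_t+U)\|_{L^2}\\
&\qquad+CT\sup_x\|\nabla^{l'}g(x)\|_{op}.
\end{split}\end{equation}
The cases $l=l'=0$ and $l=l'=1$, with $t_0=1$, give the bounds on $\dtv$ and
$W_1$. By mollification, the case $l=1$, $l'=2$ holds for every $g$ with
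Lipschitz gradient.

Let $w(t)=W_2(Y_t+U,Y_0+U)$ and $w^*=\sup_tw(t)<\infty$. Fix $t_0$, and let
$(V,V')$ be an optimal coupling of $Y_{t_0}+U$ and $Y_0+U$. By Kantorovich
duality \cite[Theorem 5.10]{Vi}, there are $\phi,\psi$ as in Lemma \ref{insert}
with $\phi(V)-\psi(V')=|V-V'|^2$ almost surely. The function $g$ of that lemma
satisfies
$$\E g(V)-\E g(V')\ge w(t_0)^2.$$
It lies between the paraboloids $\phi(V)-2|\cdot-V|^2$ and
$\psi(V')+2|\cdot-V'|^2$, which touch at $(V+V')/2$. Its gradient at that point
is therefore $2(V-V')$, and so $|\nabla g(V')|\le4|V-V'|$. Since $\nabla g$ is
$4$-Lipschitz, for every $t$ we have
$$\|\nabla g(Y_t+U)\|_{L^2}\le4w(t_0)+4w(t)\le8w^* .$$
Now \eqref{key} gives $w(t_0)^2\le C(Dw^*+T)$. Taking the supremum over $t_0$
gives $(w^*)^2\le C(D^2+T)$.
\end{proof}

In both applications the coordinates are divided into $q+1$ blocks, which are
made Gaussian one at a time. While one block is replaced, the other $q$ supply
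$U_1,\ldots,U_q$. Under Doeblin's condition their scores come from the standard
splitting of a law into a smooth part and a remainder, as in \cite{BCP}.

\begin{proof}[Proof of Theorem \ref{fixed}]
Choose a random variable $V$ whose density is a $\cos^2$ bump on the Doeblin
interval, taken bounded. It has a score $\rho(V)$, with second moment
$I_0<\infty$. Choose $\alpha\in(0,1)$ so that the laws of $X_1$ and of $G$ both
dominate $\alpha$ times the law of $V$.

Assign each index independently and uniformly to one of $A_0,\ldots,A_q$. Let
$S^{(i)}$ be obtained from $S_n$ by replacing $X_r$ with $G_r$ for
$r\in A_0\cup\cdots\cup A_{i-1}$. For each partition, $S^{(0)}=S_n$ and
$S^{(q+1)}$ is standard Gaussian. By the triangle inequality, it suffices to
bound the distances between $S^{(i)}$ and $S^{(i+1)}$, on average over the
partition.

Fix $i$. For $r\notin A_i$, write the coefficient of $v_r$ as
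$\xi_rV_r+(1-\xi_r)V_r'$. Here $\xi_r$ is Bernoulli$(\alpha)$, $V_r$ is a copy of
$V$, and all the variables are independent. Since $\dtv$, $W_1$ and $W_2^2$ are
jointly convex in the two laws, we may condition on the $\xi_r$ as well as on the
partition. Let $\beta=\alpha/(q+1)$. For $l\neq i$, put
$$M_l=\sum_{r\in A_l}\xi_rv_rv_r^T,\qquad
U^{(l)}=\sum_{r\in A_l}\xi_rV_rv_r+\Pi_lZ_l,$$
where $\Pi_l$ projects onto the eigenspaces of $M_l$ with eigenvalue less than
$\beta/2$. A score for $U^{(l)}$ is
$$(M_l+\Pi_l)^{-1}\Big(\sum_{r\in A_l}\xi_r\rho(V_r)v_r+\Pi_lZ_l\Big).$$
Hence $J(U^{(l)})\preceq(I_0+1)(M_l+\Pi_l)^{-1}\preceq CI$.

Let $N=\sum_{l\ne i}\tr\Pi_l$, an integer. Adding $\sum_{l\neq i}\Pi_lZ_l$ to
$S^{(i)}$ or $S^{(i+1)}$ changes its conditional law by at most $N$ in $\dtv$ and
$W_1$, and by at most $\sqrt N$ in $W_2$. To estimate $\E N$, note that
$M_l-\beta I=\sum_r(\zeta_r-\beta)v_rv_r^T$ with i.i.d.\ Bernoulli$(\beta)$
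variables $\zeta_r$. The noncommutative Khintchine inequality \cite{Bu} states
that
$$\E\tr\Big(\sum_r\varepsilon_rL_r\Big)^{2q}\le C_q\tr\Big(\sum_rL_r^2\Big)^q$$
for symmetric matrices $L_r$ and independent random signs $\varepsilon_r$.
Combined with symmetrization, it gives
$$\E\tr\Pi_l\le\Big(\frac2\beta\Big)^{2q}\E\tr(M_l-\beta I)^{2q}
\le C\tr\Big(\sum_rP_{rr}v_rv_r^T\Big)^q\le C\sum_rP_{rr}^q\le CR .$$
The third inequality holds because the matrix there is the compression
$\Theta\operatorname{diag}(P_{rr})\Theta^T$.

Apply Theorem \ref{swap} with $A=A_i$, with the $U^{(l)}$ as $U_1,\ldots,U_q$, and
with $U_0=\sum_{r\notin A_i}(1-\xi_r)V_r'v_r$. Then $T\le CR$ and
$D\le C\sum_{j=m}^{q-1}\|K_j\|$. Averaging over the partition, for $j\ge m$,
$$\E\|K_j\|^2=\frac1{(q+1)^2}\sum_{r,s}P_{rs}^j+\frac q{(q+1)^2}\sum_rP_{rr}^j
\le\Delta^2 .$$
For $j>m+1$ we used $P_{rs}^j\le P_{rs}^{m'}$, where $m'$ is the even one of $m$
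and $m+1$. This proves both bounds. If $q=2m$ then $R\le\Delta^2$, and the last
assertion follows from $W_1\le W_2$ and $\dtv\le1$.
\end{proof}

\medskip

For Theorem \ref{typical}, the smoothness has to come from the projection. Let
$\Gamma$ be the $k\times n$ matrix whose columns $\gamma_r$ are independent
$N(0,I/n)$ vectors, and let $p=k/n$. The next lemma shows that after a very
slight smoothing, even a discrete sum has bounded Fisher information on average.

\begin{lem}\label{reg}
Let $a>0$, and let the $X_r$ be independent with mean zero, variance one and
$\E X_r^4\le\mu$. There are $p_0,C>0$, depending only on $a$, $q$ and $\mu$, such
that if $p\le p_0$ and $|A|\ge an$, then the conditional Fisher information
matrix $J$ of $\sum_{r\in A}X_r\gamma_r+p^qZ$ given $\Gamma$ satisfies
$\E J\preceq CI$.
\end{lem}

The proof uses three known ideas. Reeves \cite{Re} computes the second moment
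of the density by averaging over $\Gamma$ first. In the theory of random walks
\cite{KV}, a small entropy increment forces approximate invariance. Finally,
Bobkov, Chistyakov and G\"otze \cite{BCG} showed that a convolution of three
densities of bounded variation has finite Fisher information.

\begin{proof}
Let $\tau=p^q/\sqrt{6q+3}$. For a set $B$ of indices, let $f_B$ be the density of
$Y_B=\sum_{r\in B}X_r\gamma_r+\tau Z$ given $\Gamma$, and let
$h_B=-\E\int f_B\log f_B$. Note that $n\ge1/p_0$ may be assumed large.

\emph{Step 1: if $|B|\ge cn$, then $|h_B|\le Ck$.} The upper bound follows from
$\E|Y_B|^2\le2k$. For the lower bound, Jensen's inequality gives
$h_B\ge-\log\E\int f_B^2$. The integral is the density at $0$ of the difference
of two conditionally independent copies of $Y_B$. With $X'$ an independent copy
of $X$, averaging over $\Gamma$ first gives
$$\E\int f_B^2=\E\big[2\pi(s^2+2\tau^2)\big]^{-k/2},\qquad
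s^2=\frac1n\sum_{r\in B}(X_r-X_r')^2 .$$
By the Paley--Zygmund inequality,
\begin{equation}\label{spread}
\P\big[|X_r-X_r'|\ge1\big]\ge c .
\end{equation}
So $s^2\ge c$ outside an event of probability $e^{-cn}$, and
$\E\int f_B^2\le C^k+e^{-cn}\tau^{-k}$. The last term is at most $1$ if $p_0$ is
small, because $k\log(1/\tau)\le Cnp\log(1/p)$.

\emph{Step 2: if $|B|\ge cn$ and $|w|^2\le p$, then}
\begin{equation}\label{shift}
\E\|f_B(\cdot-w)-f_B\|_1\le C\sqrt p .
\end{equation}
Let $B'$ consist of $\lfloor|B|/2\rfloor$ elements of $B$. Mutual information is
superadditive in independent inputs, so by Step 1
$$\sum_{r\in B'}I(X_r;Y_B\,|\,\Gamma)\le I\big((X_r)_{r\in B'};Y_B\,|\,\Gamma\big)
=h_B-h_{B\setminus B'}\le Ck .$$
Fix $r\in B'$ with $I(X_r;Y_B\,|\,\Gamma)\le Cp$, and let
$\psi=\sqrt{f_{B\setminus\{r\}}}$. Relative entropy dominates the squared
Hellinger distance, so $\E\|\psi(\cdot-X_r\gamma_r)-\sqrt{f_B}\|_2^2\le Cp$. The
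same holds with $X_r'$ in place of $X_r$, and therefore
$$\E\big\|\psi(\cdot-(X_r-X_r')\gamma_r)-\psi\big\|_2^2\le Cp .$$
Let $\nu$ be the probability measure with density $\E|\widehat\psi|^2$, for the
unitary Fourier transform. Since $\psi$ is independent of $(\gamma_r,X_r,X_r')$,
Plancherel's theorem shows that the left side equals
$$2\int\E\Big[1-e^{-(X_r-X_r')^2|\xi|^2/(2n)}\Big]\,d\nu(\xi).$$
By \eqref{spread}, $\int\min(1,|\xi|^2/n)\,d\nu\le Cp$. The measure $\nu$ is
invariant under orthogonal maps, because the laws of the $\gamma_s$ and of $Z$
are. Averaging over spheres thus gives, for $|w|^2\le k/n$,
$$\E\|\psi(\cdot-w)-\psi\|_2^2=2\int(1-\cos\inprod{w}{\xi})\,d\nu
\le\int\min\Big(4,\frac{|w|^2|\xi|^2}{k}\Big)d\nu\le Cp .$$
Now $\|\psi^2(\cdot-w)-\psi^2\|_1\le2\|\psi(\cdot-w)-\psi\|_2$, and $f_B$ is the
convolution of $\psi^2$ with a probability measure. This proves \eqref{shift}.

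\emph{Step 3: from shifts to derivatives.} Fix a unit vector $u$. Let
$f_1,\ldots,f_{2q}$ be the densities $f_B$ of $2q$ disjoint sets of size at least
$cn$; they are independent. Put
$$\bar f_i=\frac1{\sqrt p}\int_0^{\sqrt p}f_i(\cdot-tu)\,dt,\qquad
e_i=f_i-\bar f_i .$$
Then $\|e_i\|_1\le2$, and \eqref{shift} gives $\E\|e_i\|_1\le C\sqrt p$ and
$\E\|\partial_u\bar f_i\|_1\le C$. Let $\varphi$ be the density of $\tau Z$, and
let $F=f_1*\cdots*f_{2q}*\varphi$. By telescoping,
$$F=\sum_{i=1}^{2q}e_1*\cdots*e_{i-1}*\bar f_i*f_{i+1}*\cdots*f_{2q}*\varphi
+e_1*\cdots*e_{2q}*\varphi .$$
Differentiate $\bar f_i$ in the $i$th term and $\varphi$ in the last. By
independence,
$$\E\|\partial_uF\|_1\le C+Cp^q/\tau\le C .$$

\emph{Step 4: Fisher information.} Split $A$ into $6q$ sets of size at least
$cn$. The conditional density in the lemma is then $f=F_1*F_2*F_3$, with
independent factors as in Step 3. Placing at most one derivative on each factor
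gives $\E\|\partial_u^jf\|_1\le C$ for $j\le3$.

Let $\chi$ be smooth and positive on $\R$, and put
$$M(x)=\sup_{|y-x|\le1}|\chi''(y)|\le
\int_{x-1}^{x+1}\Big(\frac12|\chi''|+|\chi'''|\Big).$$
Positivity and Taylor's theorem give $|\chi'|\le\chi/t+tM/2$ for $0<t\le1$. With
$t^2=\chi/(\chi+M)$, this becomes $(\chi')^2/\chi\le\frac94(\chi+M)$. Apply this
to $f$ on each line parallel to $u$ and integrate:
$$\inprod{u}{Ju}=\int\frac{(\partial_uf)^2}{f}\le
\frac94\big(1+\|\partial_u^2f\|_1+2\|\partial_u^3f\|_1\big).$$
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
If $p>p_0$, then $\omega\ge cn$, and the theorem follows from
$W_2(S_n,Z)^2\le2k$. So assume that $p\le p_0$, with $p_0$ small. Fix a partition
$A_0,\ldots,A_q$ of the indices into sets of size at least $n/(2q+2)$, and let
$\Xi=p^q(Z_0+\cdots+Z_q)$. Working conditionally on $\Gamma$, we pass from
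$\sum_rX_r\gamma_r+\Xi$ to $\sum_rG_r\gamma_r+\Xi$ one block at a time.

To replace block $A_i$, apply Theorem \ref{swap} to $(\gamma_r)_{r\in A_i}$ with
$U_0=p^qZ_i$. The other summands of $U$ are the vectors
$\sum_{r\in A_l}X_r\gamma_r+p^qZ_l$ for $l\neq i$, with $G_r$ in place of $X_r$
when $l<i$. Their Fisher information matrices depend on disjoint sets of columns.
They are therefore independent of each other and of $(\gamma_r)_{r\in A_i}$. By
Lemma \ref{reg},
$$\E D^2\le C\sum_{j=m}^{q-1}\E\|K_j\|^2,\qquad
\E T\le Cn\,\E|\gamma_1|^q\le C\omega .$$
We have $\E|\gamma_r|^{2j}\le Cp^j$. For $r\ne s$, the moment
$\E\inprod{\gamma_r}{\gamma_s}^j$ vanishes for odd $j$ and is at most
$C(k/n^2)^{j/2}$ for even $j$. Hence, for $m\le j<q$,
$$\E\|K_j\|^2=\sum_{r,s\in A_i}\E\inprod{\gamma_r}{\gamma_s}^j\le
C\Big(\frac{k^j}{n^{j-1}}+\mathbf 1_{\{j\text{ even}\}}
\frac{k^{j/2}}{n^{j-2}}\Big)\le C\delta^2 .$$
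(For odd $m$, use $k^{(m+1)/2}\le k^m$.) Summing over the blocks, the distances
between $\sum_rX_r\gamma_r+\Xi$ and $\sum_rG_r\gamma_r+\Xi$ satisfy
\begin{equation}\label{smoothed}
\E[\dtv+W_1]\le C(\delta+\omega),\qquad \E W_2^2\le C(\delta^2+\omega).
\end{equation}

Let $\Sigma=\Gamma\Gamma^T$. The matrix $\Theta=\Sigma^{-1/2}\Gamma$ is uniformly
distributed and independent of $\Sigma$. The least singular value of $\Gamma$ is
below $1-\sqrt p-t$ with probability at most $e^{-nt^2/2}$
\cite[Theorem II.13]{DS}. So the event $\mathcal E=\{\Sigma\succeq I/4\}$ has
probability at least $1/2$. Consequently
$\E\Phi(\Theta)\le2\E[\Phi(\Theta)\mathbf 1_{\mathcal E}]$ for every $\Phi\ge0$,
and it is enough to bound expectations over $\mathcal E$.

On $\mathcal E$, the map $\Sigma^{-1/2}$ preserves $\dtv$ and at most doubles
$W_1$ and $W_2$. It sends the two vectors in \eqref{smoothed} to $S_n+\Xi'$ and
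$Z+\Xi'$ in conditional law, where $\Xi'=\Sigma^{-1/2}\Xi$ satisfies
$$\E\big[|\Xi'|^2\,\big|\,\Gamma\big]\le Ckp^{2q}\le C\min(\omega,\omega^2).$$
Removing $\Xi'$ by the triangle inequality gives the bounds on $W_1$ and $W_2$.

Finally, by Ball's bound on Gaussian surface area \cite{Ball}, $Z$ lies within
distance $\epsilon$ of the boundary of a given convex set with probability at
most $Ck^{1/4}\epsilon$. Comparing a convex set with its inner and outer parallel
sets gives
$$\dcx(S_n,Z)\le\dtv(S_n+\Xi',Z+\Xi')+2\P\big[|\Xi'|>\epsilon\,\big|\,\Gamma\big]
+Ck^{1/4}\epsilon .$$
For $\epsilon=p^{q/2}$, the last two terms are at most $C\omega$ on $\mathcal E$.
\end{proof}

\medskip

{\bf Remarks:}
\begin{enumerate}
\item Theorems \ref{fixed} and \ref{typical} extend to independent components
with different laws, each satisfying \eqref{mom}, with uniformly bounded $q$th
moments. In Theorem \ref{fixed} one assumes a common Doeblin minorant and
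replaces $\Delta^2$ by $\sum_{r,s}|P_{rs}|^m$. The only change in the proofs is
that $K_j$ becomes $\sum_r\kappa_j(X_r)v_r^{\otimes j}$.
\item If the rows of $\Theta$ are only linearly independent, apply Theorem
\ref{fixed} to $(\Theta\Theta^T)^{-1/2}\Theta$. The limit then has covariance
$\Theta\Theta^T$, the matrix $P$ is the projection onto the row space, and the
bounds on $W_1$ and $W_2$ are multiplied by $\|\Theta\|_{op}$.
\item For a prescribed $\Theta$ and a law which fails Doeblin's condition, we do
not improve the upper bound \eqref{known}. For odd $m$, the upper and lower
bounds are shown to match on average over $\Theta$, not for each $\Theta$.
\end{enumerate}

\end{document}
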